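\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\normalfont{(\Roman*)},leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KMS}{\mathcal{KMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmu}{\widehat{\mu}_n}
\newcommand{\hnu}{\widehat{\nu}_n}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\diff}{\,\mathrm{d}}

\title{Finite-Sample Guarantees of Kernel Max-Sliced\\ Wasserstein Distances by Sorting}
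\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein distances are a standard way to compare distributions, but they are hard to estimate in high dimension. The kernel max-sliced (KMS) Wasserstein distance avoids this obstacle by comparing one-dimensional nonlinear projections. Wang, Boedihardjo, and Xie showed that, for every bounded kernel, an empirical distribution converges in the KMS $p$-Wasserstein distance at the sharp, dimension-free rate $n^{-1/(2p)}$. Their proof rests on an estimate derived from Talagrand's majorizing measure theorem, Dudley's entropy integral, and covering numbers of Lipschitz functions. In this paper, we prove the same theorem with none of these tools, and with an explicit constant. One application of the Sudakov--Fernique inequality allows us to sort the projected samples. After sorting, summation by parts reduces the supremum over all projections and all Lipschitz test functions to the maximum of a single random walk.
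\end{abstract}

\section{Introduction}

Optimal transport gives a geometric notion of discrepancy between distributions, which makes it attractive for non-parametric testing. Its statistical cost is high: the number of samples needed to approximate a distribution in Wasserstein distance can grow exponentially with the dimension~\citep{fournier2015}. The max-sliced (MS) Wasserstein distance~\citep{deshpande2019} therefore compares two distributions only along their most informative linear projection. The kernel max-sliced (KMS) Wasserstein distance~\citep{wang2022} lets the projection range over the unit ball of a reproducing kernel Hilbert space (RKHS).

The main statistical theorem on this distance is due to Wang, Boedihardjo, and Xie~\citep[Theorem~3.2]{wang2025}. It gives one-sample and two-sample bounds of order $n^{-1/(2p)}$ for every bounded kernel, without any condition on the distributions. The difficulty is concentrated in the estimate
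\begin{equation}\label{Eq:core}
\E\,\KMS_1(\hmu,\mu)=\mathcal{O}(n^{-1/2}),
\end{equation}
which they import from Boedihardjo~\citep[Corollary~2.8]{boedihardjo2024}. By duality, \eqref{Eq:core} concerns an empirical process indexed by compositions $g\circ f$, where $f$ lies in the unit ball of the RKHS and $g$ is $1$-Lipschitz. For a fixed $g$, the contraction principle would suffice. Here $g$ and $f$ are both chosen after seeing the data, and the known proof separates the two choices by means of the majorizing measure theorem.

This paper separates them by sorting. The contributions are the following.
\begin{itemize}
\item We give a short proof of the full finite-sample theorem of~\citep{wang2025}, including~\eqref{Eq:core}. It involves no nets, chaining, or decomposition into scales. Its new step is a three-line inequality between vectors and their sorted versions (Lemma~\ref{Lemma:sort}).
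\item We show that the unspecified universal constant in that theorem can be taken to be $11$, so its critical value for two-sample testing becomes computable.
\item We show that a small change in the last step covers unbounded kernels when $p=1$. This recovers the entire Hilbert space estimate that is imported in~\citep{wang2025} (Appendix~\ref{Appendix:ext}).
\end{itemize}
The computational results of~\citep{wang2025} are independent of the finite-sample theorem, and we do not revisit them.

\subsection*{Literature Review}
We discuss the nearest results here; Appendix~\ref{Appendix:compare} compares the old and new proofs step by step.

The closest work is that of Boedihardjo~\citep{boedihardjo2024}, who proved the dimension-free rate $n^{-1/2}$ for the MS $1$-Wasserstein distance. As recounted there, earlier bounds depended on the dimension, required regularity of the distribution, or had the slower rate $n^{-1/3}$. Han, Rush, and Wiesel~\citep{han2024} treat unbounded distributions on an RKHS through uniform ratio bounds, under eigenvalue decay conditions and with losses that are at least logarithmic. Maurer's chain rule~\citep{maurer2014} bounds Gaussian averages of general composite classes and also relies on majorizing measures. The recent uniform estimates of Bartl and Mendelson~\citep{bartl2026} on one-dimensional marginals use a variant of generic chaining. The majorizing measure theorem itself now has a short Bayesian proof, due to Zadik~\citep{zadik2026}. That shortens one ingredient of~\citep{boedihardjo2024}, while the chaining and entropy estimates remain.

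Several parts of our argument are borrowed. From~\citep{boedihardjo2024} we take the plan of symmetrizing with Gaussians and bounding the increments by two terms, one of which belongs to a linear process. The passage from~\eqref{Eq:core} to general $p$, high probability, and two samples follows~\citep{wang2025}, with McDiarmid's inequality in place of a functional Hoeffding bound. Deriving contraction inequalities from Gaussian comparison is standard~\citep{ledoux1991,bartlett2002}. The fact that sorting decreases Euclidean distances is the classical rearrangement inequality~\citep{hardy1952}, and sorted projections are central to the study of the MS $2$-Wasserstein distance in~\citep{bartl2022}. Our summation by parts is a discrete form of the usual treatment of $W_1$ on the line through distribution functions~\citep{bobkov2019}. The step that we have not seen elsewhere is the use of the sorted process as the comparison process.

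\section{Background}
We begin with the objects that appear in the theorem.

\begin{definition}[Wasserstein Distance]
For $p\in[1,\infty)$ and probability measures $P,Q$ on $\R$ with finite $p$-th moments, set
\[
W_p(P,Q)=\Big(\inf_{\pi}\int|s-t|^p\diff\pi(s,t)\Big)^{1/p},
\]
where $\pi$ runs over the couplings of $P$ and $Q$.
\end{definition}

\begin{definition}[RKHS]
Let $K$ be a symmetric positive semidefinite kernel on a set $\cB$, and write $K_x=K(x,\cdot)$. Its RKHS is the Hilbert space $\cH$ of real functions on $\cB$ that contains every $K_x$ and satisfies $f(x)=\inp{f}{K_x}_{\cH}$ for all $f\in\cH$ and $x\in\cB$. We write $\cF$ for the closed unit ball of $\cH$.
\end{definition}

\begin{definition}[KMS Wasserstein Distance]
For probability measures $\mu,\nu$ on $\cB$, set
\[
\KMS_p(\mu,\nu)=\sup_{f\in\cF}W_p(f_\#\mu,f_\#\nu),
\]
where $f_\#\mu$ is the law of $f(x)$ when $x\sim\mu$.
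\end{definition}

The triangle inequality for $\KMS_p$ is inherited from $W_p$. Throughout, $\cB$ may be any measurable space and $K$ is jointly measurable. As in the proof in~\citep{wang2025}, we take $\cH$ to be separable, which is automatic for a continuous kernel on a subset of $\R^d$. All suprema below can then be restricted to countable dense sets, so they are measurable. Remark~\ref{Remark:nonsep} removes the separability convention.

\medskip
\noindent{\bf Notations.}
We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ and $\inp{\cdot}{\cdot}$ for the Euclidean norm and inner product. For $u\in\R^n$, the vector $u^*$ lists the entries of $u$ in non-decreasing order. A function $g:\R\to\R$ acts on vectors entrywise, so $g(u)=(g(u_i))_{i\in[n]}$. Thus $g(u^*)$ is obtained by sorting first and applying $g$ afterwards.

\section{Statistical Guarantees}
Let $\hmu$ be the empirical distribution of i.i.d.\ samples $x_1,\ldots,x_n$ from $\mu$, and let $\hnu$ be that of $n$ i.i.d.\ samples from $\nu$. The hypothesis is the same as in~\citep{wang2025}.

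\begin{assumption}\label{Assumption:bounded}
For some $A>0$, the bound $K(x,x)\le A^2$ holds at every $x\in\cB$.
\end{assumption}

Since $\|K_x\|_{\cH}^2=K(x,x)$, every $f\in\cF$ then takes values in $[-A,A]$. Put
\[
\Delta(n,\alpha)=4A\Big(C+4\sqrt{\log\tfrac{2}{\alpha}}\Big)^{1/p}n^{-1/(2p)},\qquad C=11.
\]
The following is \citep[Theorem~3.2]{wang2025}, where $C$ is an unspecified universal constant.

\begin{theorem}[Finite-Sample Guarantees]\label{Theorem:main}
Under Assumption~\ref{Assumption:bounded}, for all $n\ge1$, $p\in[1,\infty)$, and $\alpha\in(0,1)$, each of the following inequalities holds with probability at least $1-\alpha$:
\begin{enumerate}
\item (One Sample) $\KMS_p(\hmu,\mu)\le\frac12\Delta(n,\alpha)$;
\item (Two Samples) $\KMS_p(\hmu,\hnu)\le\KMS_p(\mu,\nu)+\Delta(n,\alpha)$.
\end{enumerate}
\end{theorem}

In particular, rejecting the hypothesis $\mu=\nu$ when $\KMS_p(\hmu,\hnu)>\Delta(n,\alpha)$ gives a test of level $\alpha$. As noted in~\citep{wang2025}, a two-point distribution on the line shows that the exponent $1/(2p)$ cannot be improved.

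The complete proof is in Appendix~\ref{Appendix:proof}. It turns on the following deterministic fact.

\begin{lemma}[Sorting Inequality]\label{Lemma:sort}
For all $u,v\in\R^n$ and all $1$-Lipschitz functions $g,h:\R\to\R$,
\[
\|g(u)-h(v)\|\le\|g(u^*)-h(v^*)\|+2\|u-v\|.
\]
\end{lemma}

\begin{proof}[Proof Sketch of Theorem~\ref{Theorem:main}]
Let $z_f=(f(x_i))_{i\in[n]}$, and let $\gamma$ be a standard Gaussian vector. After symmetrization, \eqref{Eq:core} asks for a bound of order $A\sqrt n$ on the left-hand side below. Lemma~\ref{Lemma:sort} and the Sudakov--Fernique inequality give
\[
\E\sup_{f,g}\inp{\gamma}{g(z_f)}\le\sqrt2\,\E\sup_{f,g}\inp{\gamma}{g(z_f^*)}+2\sqrt2\,\E\sup_f\inp{\gamma}{z_f}.
\]
The last expectation is at most $A\sqrt n$ by Cauchy--Schwarz. The sequence $g(z_f^*)$ has total variation at most $2A$, whatever $f$ and $g$ are. With the normalization $g(A)=0$, summation by parts bounds $\inp{\gamma}{g(z_f^*)}$ by $2A\max_k|\gamma_1+\cdots+\gamma_k|$, whose mean is at most $4A\sqrt n$. This gives~\eqref{Eq:core}. The theorem follows by bounded differences, the inequality $W_p^p\le(2A)^{p-1}W_1$ on $[-A,A]$, and the triangle inequality.
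\end{proof}

\begin{remark}[Role of the Comparison]
One cannot simply reorder the sum $\inp{\gamma}{g(z_f)}$ and sum by parts. The sorting permutation depends on $f$, and when the Gram matrix of the sample is nonsingular, every permutation occurs. One of them places all positive $\gamma_i$ first and produces partial sums of order $n$. In the comparison process, $\gamma_k$ is attached to the $k$-th smallest projected value, whichever sample it comes from. All projections therefore share one random walk.
\end{remark}

\section{Concluding Remarks}
We proved the sharp finite-sample guarantees of the KMS Wasserstein distance by comparing a Gaussian process with its sorted version. The argument depends on the order of the real line. It does not cover projections onto two or more dimensions, which the method of~\citep{boedihardjo2024} does treat. We have not tried to optimize the constant.

\appendix

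\section{Comparison with the Existing Proof}\label{Appendix:compare}

Both proofs of~\eqref{Eq:core} start with duality and Gaussian symmetrization, and both bound the linear process by Cauchy--Schwarz. Table~\ref{Table:compare} lists what happens in between.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\caption{Ingredients needed for a bounded kernel. Lemma numbers in the middle column refer to~\citep{boedihardjo2024}.}\label{Table:compare}
\medskip
\begin{tabular}{p{0.25\textwidth}p{0.37\textwidth}p{0.28\textwidth}}
\toprule
Task & Existing proof~\citep{boedihardjo2024,wang2025} & This paper\\
\midrule
Split the process in two & Generic chaining, and Talagrand's $\gamma_2$ functional of a product space (Lemma~2.1) & Sorting inequality and Sudakov--Fernique\\
Control the Lipschitz functions & Dudley's integral and covering numbers (Lemmas~2.2 and~2.3) & Summation by parts and Doob's inequality\\
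Return to the linear process & Lower bound in the majorizing measure theorem & Not needed\\
\bottomrule
\end{tabular}
\end{table}

The only result on Gaussian processes that we use is the Sudakov--Fernique inequality, whose textbook proof is a short Gaussian interpolation~\citep[Section~7.2]{vershynin2018}.

\section{Proof of Lemma~\ref{Lemma:sort} and Theorem~\ref{Theorem:main}}\label{Appendix:proof}

We quote four textbook results.

\begin{theorem}[Kantorovich--Rubinstein Duality~{\citep[Theorem~1.14]{villani2003}}]\label{Thm:KR}
For probability measures $P,Q$ on $\R$ with finite first moments, $W_1(P,Q)=\sup_g\big(\int g\diff P-\int g\diff Q\big)$, where $g$ runs over the $1$-Lipschitz functions on $\R$.
\end{theorem}

\begin{theorem}[Sudakov--Fernique Inequality~{\citep[Theorem~7.2.11]{vershynin2018}}]\label{Thm:SF}
Let $(a_t)_{t\in T}$ and $(b_t)_{t\in T}$ be bounded families in $\R^n$ and $\R^m$ with $\|a_s-a_t\|\le\|b_s-b_t\|$ for all $s,t\in T$. For standard Gaussian vectors $\gamma\in\R^n$ and $\widetilde\gamma\in\R^m$, it holds that $\E\sup_t\inp{\gamma}{a_t}\le\E\sup_t\inp{\widetilde\gamma}{b_t}$.
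\end{theorem}

\begin{theorem}[Doob's Inequality~{\citep[Section~4.4]{durrett2019}}]\label{Thm:Doob}
If $S_1,\ldots,S_n$ are the partial sums of independent centered random variables of variance one, then $\E\max_kS_k^2\le4n$. In particular, $\E\max_k|S_k|\le2\sqrt n$.
\end{theorem}

\begin{theorem}[McDiarmid's Inequality~\citep{mcdiarmid1989}]\label{Thm:McD}
Let $Z$ be a measurable function of $n$ independent variables that changes by at most $c$ when any one of them is changed. Then $\mathbb{P}\{Z>\E Z+t\}\le\exp(-2t^2/(nc^2))$ for all $t>0$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{Lemma:sort}]
First recall why $\|u^*-v^*\|\le\|u-v\|$. Permuting both vectors simultaneously, we may assume $u=u^*$. If $i<j$ and $v_i>v_j$, exchanging $v_i$ and $v_j$ lowers $\|u-v\|^2$ by $2(u_j-u_i)(v_i-v_j)\ge0$. Finitely many such exchanges turn $v$ into $v^*$.

The vectors $g(u)-h(u)$ and $g(u^*)-h(u^*)$ have the same entries up to order. Since $h$ is $1$-Lipschitz,
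\begin{align*}
\|g(u)-h(v)\|&\le\|g(u)-h(u)\|+\|u-v\|\\
&=\|g(u^*)-h(u^*)\|+\|u-v\|\\
&\le\|g(u^*)-h(v^*)\|+\|u^*-v^*\|+\|u-v\|,
\end{align*}
and the lemma follows.
\end{proof}

Next come the one-sample estimates.

\begin{proposition}\label{Pro:one}
Under Assumption~\ref{Assumption:bounded}, the following hold for $p\in[1,\infty)$ and $\alpha\in(0,1)$:
\begin{enumerate}
\item $\E\,\KMS_1(\hmu,\mu)\le12\sqrt\pi\,A\,n^{-1/2}$.
\item With probability at least $1-\alpha$,
\[
\KMS_p(\hmu,\mu)\le2A\Big(6\sqrt\pi+\sqrt{\tfrac12\log\tfrac1\alpha}\Big)^{1/p}n^{-1/(2p)}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Pro:one}]
Let $\cL$ be the set of $1$-Lipschitz functions $g:\R\to\R$ with $g(A)=0$. Adding a constant to $g$ has no effect in Theorem~\ref{Thm:KR}, so
\begin{equation}\label{Eq:dual}
Z:=\KMS_1(\hmu,\mu)=\sup_{\varphi}\frac1n\sum_{i=1}^n\Big(\varphi(x_i)-\int\varphi\diff\mu\Big),
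\end{equation}
where $\varphi$ runs over the compositions $g\circ f$ with $f\in\cF$ and $g\in\cL$. Part~(I) takes three steps, and Part~(II) is the fourth.

\medskip
\noindent{\bf Step (i): Symmetrize.}
Let $(x_i')_{i\in[n]}$ be an independent copy of the sample. Let $\gamma\in\R^n$ be a standard Gaussian vector independent of both samples, and put $\varepsilon_i=\operatorname{sign}(\gamma_i)$. With $z_f=(f(x_i))_{i\in[n]}\in[-A,A]^n$, we have
\begin{equation}\label{Eq:sym}
n\,\E Z\le\E\sup_\varphi\sum_i\varepsilon_i\big(\varphi(x_i)-\varphi(x_i')\big)
\le2\,\E\sup_\varphi\sum_i\varepsilon_i\varphi(x_i)
\le\sqrt{2\pi}\,\E\sup_{f,g}\inp{\gamma}{g(z_f)}.
\end{equation}
The first inequality is Jensen's inequality in $(x_i')$, together with the fact that exchanging $x_i$ and $x_i'$ preserves the joint law. The second splits the supremum. The third is Jensen's inequality again, since $\E[\gamma\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon$.

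\medskip
\noindent{\bf Step (ii): Sort.}
Fix the sample, and write $\E_\gamma$ for the expectation over $\gamma$. For $(f,g)\in\cF\times\cL$, define
\[
a_{f,g}=g(z_f)\in\R^n,\qquad b_{f,g}=\big(\sqrt2\,g(z_f^*),\;2\sqrt2\,z_f\big)\in\R^{2n}.
\]
For any other pair $(f',h)\in\cF\times\cL$, Lemma~\ref{Lemma:sort} and $(s+2t)^2\le2s^2+8t^2$ give
\[
\|a_{f,g}-a_{f',h}\|^2\le2\|g(z_f^*)-h(z_{f'}^*)\|^2+8\|z_f-z_{f'}\|^2=\|b_{f,g}-b_{f',h}\|^2.
\]
Applying Theorem~\ref{Thm:SF} and taking the supremum separately in the two blocks of $b_{f,g}$, we obtain
\begin{equation}\label{Eq:compare}
\E_\gamma\sup_{f,g}\inp{\gamma}{g(z_f)}\le\sqrt2\,\E_\gamma\sup_{f,g}\inp{\gamma}{g(z_f^*)}+2\sqrt2\,\E_\gamma\sup_f\inp{\gamma}{z_f}.
\end{equation}

\medskip
\noindent{\bf Step (iii): Sum by parts.}
Let $S_k=\gamma_1+\cdots+\gamma_k$. Given $f$ and $g$, write $z_f^*=(w_1,\ldots,w_n)$ and set $w_{n+1}=A$. Then $-A\le w_1\le\cdots\le w_{n+1}=A$ and $g(w_{n+1})=0$, so
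\[
\inp{\gamma}{g(z_f^*)}=\sum_{k=1}^nS_k\big(g(w_k)-g(w_{k+1})\big)\le\sum_{k=1}^n|S_k|\,(w_{k+1}-w_k)\le2A\max_{k\in[n]}|S_k|.
\]
The right-hand side depends on neither $f$ nor $g$, and its mean is at most $4A\sqrt n$ by Theorem~\ref{Thm:Doob}. For the last term of~\eqref{Eq:compare}, the reproducing property and Cauchy--Schwarz give
\begin{equation}\label{Eq:linear}
\E_\gamma\sup_f\inp{\gamma}{z_f}=\E_\gamma\Big\|\sum_i\gamma_iK_{x_i}\Big\|_{\cH}\le\Big(\sum_iK(x_i,x_i)\Big)^{1/2}\le A\sqrt n.
\end{equation}
Hence the right-hand side of~\eqref{Eq:compare} is at most $6\sqrt2\,A\sqrt n$. By~\eqref{Eq:sym}, $n\,\E Z\le12\sqrt\pi\,A\sqrt n$, which is Part~(I).

\medskip
\noindent{\bf Step (iv): Concentrate.}
Each $\varphi=g\circ f$ satisfies $|\varphi(x)-\varphi(x')|\le|f(x)-f(x')|\le2A$. By~\eqref{Eq:dual}, changing one sample point therefore changes $Z$ by at most $2A/n$. Theorem~\ref{Thm:McD} and Part~(I) show that, with probability at least $1-\alpha$,
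\begin{equation}\label{Eq:tail}
Z\le2A\Big(6\sqrt\pi+\sqrt{\tfrac12\log\tfrac1\alpha}\Big)n^{-1/2}.
\end{equation}
Finally, $|s-t|^p\le(2A)^{p-1}|s-t|$ for $s,t\in[-A,A]$. Taking the infimum over couplings and the supremum over $f$ gives $\KMS_p(\hmu,\mu)^p\le(2A)^{p-1}Z$. Together with~\eqref{Eq:tail}, this is Part~(II).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Theorem:main}]
Apply Proposition~\ref{Pro:one}(II) with $\alpha/2$ in place of $\alpha$. Since $6\sqrt\pi<11$, each of the inequalities
\[
\KMS_p(\hmu,\mu)\le\tfrac12\Delta(n,\alpha),\qquad\KMS_p(\hnu,\nu)\le\tfrac12\Delta(n,\alpha)
\]
fails with probability at most $\alpha/2$. This proves~(I). With probability at least $1-\alpha$ both hold, and then
\[
\KMS_p(\hmu,\hnu)\le\KMS_p(\hmu,\mu)+\KMS_p(\mu,\nu)+\KMS_p(\nu,\hnu)\le\KMS_p(\mu,\nu)+\Delta(n,\alpha).
\]
This proves~(II).
\end{proof}

\section{Extensions}\label{Appendix:ext}

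Nothing in this appendix is used above. We first replace Assumption~\ref{Assumption:bounded} by a tail condition.

\begin{proposition}[Unbounded Kernels]\label{Pro:unbounded}
Let $r(x)=\sqrt{K(x,x)}$, and suppose that $\Lambda:=\int_0^\infty\sqrt{\mu\{r>t\}}\diff t$ is finite. Then
\[
\E\,\KMS_1(\hmu,\mu)\le12\sqrt\pi\,\Lambda\,n^{-1/2}.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Pro:unbounded}]
Minkowski's inequality applied to $r=\int_0^\infty\mathbf{1}\{r>t\}\diff t$ gives $\|r\|_{L^2(\mu)}\le\Lambda$. Normalize the Lipschitz functions by $g(0)=0$, so that $|g\circ f|\le|f|\le r$. Steps~(i) and~(ii) apply as before. By the first inequality in~\eqref{Eq:linear}, $\E\sup_f\inp{\gamma}{z_f}\le\Lambda\sqrt n$.

For the sorted term, write $w=z_f^*$ and use the absolute continuity of $g$:
\[
\inp{\gamma}{g(w)}=\int_0^\infty\Big(g'(t)\sum_{i:\,w_i>t}\gamma_i-g'(-t)\sum_{i:\,w_i<-t}\gamma_i\Big)\diff t.
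\]
The two index sets are a final and an initial segment of $[n]$. Each has at most $N(t)=\#\{i:r(x_i)>t\}$ elements, and $N(t)$ does not depend on $f$. Since $|g'|\le1$ almost everywhere, Theorem~\ref{Thm:Doob}, applied from each end of $[n]$, gives
\[
\E_\gamma\sup_{f,g}\inp{\gamma}{g(z_f^*)}\le4\int_0^\infty\sqrt{N(t)}\diff t.
\]
As $\E\sqrt{N(t)}\le\sqrt{n\,\mu\{r>t\}}$, the right-hand side has mean at most $4\Lambda\sqrt n$. Substituting the two bounds into~\eqref{Eq:compare} and~\eqref{Eq:sym} completes the proof.
\end{proof}

\begin{remark}[Recovering the Moment Bound]
Let $\delta\in(0,1]$, and scale $K$ so that $\|r\|_{L^{2+2\delta}(\mu)}=1$. By Cauchy--Schwarz,
\[
\Lambda\le1+\Big(\int_1^\infty t^{1+2\delta}\mu\{r>t\}\diff t\Big)^{1/2}\Big(\int_1^\infty t^{-1-2\delta}\diff t\Big)^{1/2}\le1+\frac{1}{2\sqrt\delta}\le\frac{3}{2\sqrt\delta}.
\]
Undoing the scaling, we get $\E\,\KMS_1(\hmu,\mu)\le18\sqrt\pi\,\|r\|_{L^{2+2\delta}(\mu)}(\delta n)^{-1/2}$. When $\cB$ is a separable Hilbert space and $K$ is its inner product, this is the form of \citep[Corollary~2.8]{boedihardjo2024} quoted in~\citep{wang2025}.
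\end{remark}

\begin{remark}[Non-separable RKHS]\label{Remark:nonsep}
Without separability, both inequalities of Theorem~\ref{Theorem:main} still hold on events of probability at least $1-\alpha$, with $C=12$. Let $\cH_1$ be the closed subspace of functions in $\cH$ that vanish $\mu$-almost everywhere, and let $\cH_0=\cH_1^\perp$. For an orthonormal basis $(e_j)$ of $\cH_0$, the numbers $\int e_j^2\diff\mu$ are positive, and their finite sums are at most $A^2$ by Bessel's inequality. Thus the basis is countable, and \eqref{Eq:tail} applies to the kernel $K_0(x,y)=\sum_je_j(x)e_j(y)$ of $\cH_0$.

The kernel $K_1=K-K_0$ has its sections in $\cH_1$. By Fubini's theorem, $K_1(x_i,x_j)=0$ almost surely for all $i\ne j$. On this event the sections $K_1(x_i,\cdot)$ are orthogonal and have norm at most $A$. Hence every $f=f_0+f_1\in\cF$, with $f_0\in\cH_0$ and $f_1\in\cH_1$, satisfies $\sum_if_1(x_i)^2\le A^2$. It follows that $W_1(f_\#\hmu,(f_0)_\#\hmu)\le An^{-1/2}$, while $f_\#\mu=(f_0)_\#\mu$. So \eqref{Eq:tail} holds for $K$ with $6\sqrt\pi+\frac12<12$ in place of $6\sqrt\pi$, and the rest of the proof is unchanged.
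\end{remark}

\end{document}
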